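# A Short Coupling Proof of the Approximate Pareto Property in Graphon Mean-Field Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphon mean-field control (GMFC) replaces a large cooperative system on a dense graph by a control problem for a continuum of agents. Hu, Wei, Yan and Zhang justify this by their approximate Pareto property: the optimal values converge, and an optimal policy of the limit is nearly optimal for $N$ agents. We give a self-contained proof made of one variance estimate and one scalar recursion. It treats weighted and random graphs together, holds for every discount factor $\gamma$, and needs no continuity of the graphon. It yields the rate $\mathcal O(1/\sqrt N)$ when $\gamma(1+L_P)<1$, where $L_P$ is the Lipschitz constant of the transitions. The original theorem asserts this rate without that condition. We give a counterexample whenever $\gamma(1+L_P)\ge1$, and show that our bound has the best possible order for all $\gamma$ and $L_P$.

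## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) is hard to scale, because the joint state-action space grows exponentially with the number $N$ of agents. Mean-field control avoids this growth by passing to an infinite population. One must then bound the error made in the passage.

For uniform interactions, the classical method is to couple each agent with an independent copy of the limit process [13]. [11] does this for discounted mean-field Markov decision processes in which all agents use the same policy. [12] allows asymmetric controls by comparing Bellman operators. Both obtain rates whose exponent depends on the discount factor. [5] and [10] prove approximation bounds for cooperative MARL with one and with several classes of agents, respectively.

Nonuniform interactions on dense graphs are described by graphons [8]. [2, 3] apply coupling to uncontrolled diffusions on such graphs. [7] constructs approximate equilibria of graphon games in continuous time, and [4, 1] do so in discrete time. [9] extends the Bellman operator method to non-exchangeable cooperative agents, for open-loop controls and coefficients that are Lipschitz in the label.

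Our subject is the main theorem of Hu, Wei, Yan and Zhang [6, Theorem 3.7], in which each agent acts on her own state and the graphs converge in cut norm. Their argument is the only one we know for this theorem. It imports the propagation of chaos theorem [4, Theorem 2] to control neighborhood measures, and adds a sub-Gaussian maximal inequality for random graphs. It then runs an induction over test functions to control individual laws, and ends with a three-term decomposition of the reward.

**Our Work.** We give agent $i$ a random label in the $i$-th of $N$ equal subintervals of $[0,1]$, and couple her with the GMFC agent of that label. Averages over agents then have exactly the required integrals as their means, so the graphon never has to be discretized. The only quantity to follow in time is the expected fraction of agents who differ from their copies. The whole proof is Section 4.1, and it invokes no result from the papers above.

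The tools are borrowed. The coupling is that of [13], and the closest earlier argument is [11], where the loss in the exponent already appears. Drawing one label uniformly from each subinterval is an idea of Lacker and Soret [7]. Our contribution is to combine them into a single estimate that gives every part of the theorem, and to show that this estimate is sharp.

The printed statement needs two corrections, and we prove that both are necessary.

1. The rate $\mathcal O(1/\sqrt N)$ is false in general unless $\gamma(1+L_P)<1$ (Theorem 3.5). This condition is assumed in [6, Theorem 3.9] but not in the main theorem. We find the exact worst-case rate in the remaining cases.
2. [6] requires all policy ensembles to be uniformly Lipschitz, and also treats all step ensembles as admissible. These conventions conflict, so we prove the theorem under each. Imposing the Lipschitz constraint on the limit problem alone makes it false (Proposition 3.6).

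**Outline.** Section 2 sets up the two control problems. Section 3 states the approximation theorem and its limits. Section 4 contains the proofs.

## 2 Multi-Agent Systems on Dense Graphs

### 2.1 Preliminary: Graphons

Let $\mathcal I=[0,1]$. A graphon is a symmetric measurable function $W:\mathcal I^2\to[0,1]$. The cut norm of a bounded measurable function $D$ on $\mathcal I^2$ is
$$\|D\|_\square=\sup_{S,T}\Big|\int_{S\times T}D(\alpha,\beta)\,d\alpha\,d\beta\Big|,$$
where $S,T\subset\mathcal I$ are measurable. Write $[N]=\{1,\dots,N\}$ and $\mathcal I_i=(\frac{i-1}N,\frac iN]$, with the point $0$ added to $\mathcal I_1$. A weighted graph on $[N]$ is encoded by a graphon $W_N$ that is constant on each $\mathcal I_i\times\mathcal I_j$.

**Assumption 2.1.** There is a graphon $W$ with $\|W_N-W\|_\square\to0$.

### 2.2 Cooperative MARL

The state space $\mathcal S$ and action space $\mathcal A$ are finite. We regard finite measures on them as vectors, with the $\ell^1$ norm $\|\cdot\|_1$. A policy is a map $\pi:\mathcal S\to\mathcal P(\mathcal A)$, and $\Pi$ is the set of policies. We put
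$$\|\pi-\sigma\|=\max_{s}\|\pi(\cdot|s)-\sigma(\cdot|s)\|_1 .$$

The interaction matrix $\xi$ satisfies one of
$$\xi_{ij}=W_N(\tfrac iN,\tfrac jN),\tag{C1}$$
$$\xi_{ij}\sim\mathrm{Bernoulli}\big(W_N(\tfrac iN,\tfrac jN)\big).\tag{C2}$$
In (C2) the entries within each row are independent, which covers both directed and undirected random graphs.

Fix $\mu\in\mathcal P(\mathcal S)$ and $\gamma\in(0,1)$. Under a tuple $(\pi^1,\dots,\pi^N)\in\Pi^N$, the agents evolve by
$$s_0^i\sim\mu,\qquad a_t^i\sim\pi^i(\cdot|s_t^i),\qquad s_{t+1}^i\sim P(\cdot|s_t^i,\mu_t^{i,W_N},a_t^i),\qquad \mu_t^{i,W_N}=\frac1N\sum_{j=1}^N\xi_{ij}\delta_{s_t^j}.\tag{2.1}$$
As usual, the draws of different agents are independent given $\xi$ and the past. Suppressing $\mu$ from the notation, we define
$$J_N(\pi^1,\dots,\pi^N)=\frac1N\sum_{i=1}^N\mathbb E\sum_{t\ge0}\gamma^t\, r(s_t^i,\mu_t^{i,W_N},a_t^i),\qquad V_N=\sup_{\Pi_N}J_N ,$$
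where $\Pi_N\subset\Pi^N$ is the set of admissible tuples.

**Definition 2.2.** An admissible tuple is *$\varepsilon$-Pareto optimal* if its value under $J_N$ is at least $V_N-\varepsilon$.

### 2.3 Graphon Mean-Field Control

A policy ensemble is a measurable family $\boldsymbol\pi=(\pi^\alpha)_{\alpha\in\mathcal I}$ of policies. Under $\boldsymbol\pi$, the agent with label $\alpha$ evolves by
$$s_0^\alpha\sim\mu,\qquad a_t^\alpha\sim\pi^\alpha(\cdot|s_t^\alpha),\qquad s_{t+1}^\alpha\sim P(\cdot|s_t^\alpha,\mu_t^{\alpha,W},a_t^\alpha),\qquad \mu_t^{\alpha,W}=\int_{\mathcal I}W(\alpha,\beta)\mu_t^\beta\,d\beta,\tag{2.2}$$
where $\mu_t^\beta$ is the law of $s_t^\beta$. These laws are determined recursively in $t$ and are measurable in the label. For a nonempty set $\boldsymbol\Pi$ of admissible ensembles, define
$$J(\boldsymbol\pi)=\int_{\mathcal I}\mathbb E\sum_{t\ge0}\gamma^t\, r(s_t^\alpha,\mu_t^{\alpha,W},a_t^\alpha)\,d\alpha,\qquad V=\sup_{\boldsymbol\Pi}J .$$

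An ensemble gives the tuple $\Gamma^N(\boldsymbol\pi)=(\pi^{1/N},\pi^{2/N},\dots,\pi^{N/N})$. Conversely, the *step ensemble* of a tuple equals its $i$-th policy on $\mathcal I_i$. An ensemble is *$L_\Pi$-Lipschitz* if $\|\pi^\alpha-\pi^\beta\|\le L_\Pi|\alpha-\beta|$ for all $\alpha,\beta$.

## 3 Main Results

### 3.1 Approximation

The hypotheses on $P$ and $r$ are those of [6]. They hold for all $s$, $a$ and all finite measures $\nu,\nu'$ on $\mathcal S$, with positive constants $L_P,M_r,L_r$.

**Assumption 3.1 (transition probability).** $\|P(\cdot|s,\nu,a)-P(\cdot|s,\nu',a)\|_1\le L_P\|\nu-\nu'\|_1$.

**Assumption 3.2 (reward).** $|r(s,\nu,a)|\le M_r$ and $|r(s,\nu,a)-r(s,\nu',a)|\le L_r\|\nu-\nu'\|_1$.

**Assumption 3.3 (policies).** A constant $L_\Pi\ge0$ is fixed, and one of the following holds.

- **(P1)** $\Pi_N=\Pi^N$, and $\boldsymbol\Pi$ contains every step ensemble. For example, $\boldsymbol\Pi$ may consist of all ensembles.
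- **(P2)** Every member of $\boldsymbol\Pi$ is $L_\Pi$-Lipschitz, and $\Pi_N=\Gamma^N(\boldsymbol\Pi)$.

Case (P1) is the pair of problems defined in [6, (2.5), (2.9), (3.8)]. Case (P2) is [6, Assumption 3.6] imposed on both problems, which is the comparison that the proof in [6] carries out. We do not need the Lipschitz condition on $W$ in [6, Assumption 3.3].

The error bound is written in terms of
$$\lambda=1+L_P,\qquad \omega(x)=\sum_{t\ge0}\gamma^t\min\{1,\lambda^tx\},\qquad \eta_N=\sqrt{\frac{|\mathcal S|}N}+2|\mathcal S|\,\|W_N-W\|_\square .$$

**Theorem 3.4 (Approximate Pareto Property).** *Let Assumptions 2.1 and 3.1–3.3 hold, with either (C1) or (C2). Put*
$$\varepsilon_N=(2M_r+L_r)\;\omega\Big(\eta_N+\frac{\lambda L_\Pi}{L_PN}\Big).$$
*Then the following hold for every initial distribution $\mu$.*

*(i) $|V_N-V|\le\varepsilon_N$, and $\varepsilon_N\to0$.*

*(ii) If $\|W_N-W\|_\square=\mathcal O(1/\sqrt N)$, then $\varepsilon_N=\mathcal O(\omega(1/\sqrt N))$. With $\theta=\log(1/\gamma)/\log\lambda$,*
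$$\omega(1/\sqrt N)\asymp\begin{cases}N^{-1/2}&\text{if }\gamma\lambda<1,\\ N^{-1/2}\log N&\text{if }\gamma\lambda=1,\\ N^{-\theta/2}&\text{if }\gamma\lambda>1.\end{cases}\tag{3.1}$$

*(iii) If $\boldsymbol\pi^*\in\boldsymbol\Pi$ is optimal and $L_\Pi$-Lipschitz, then $\Gamma^N(\boldsymbol\pi^*)$ is $2\varepsilon_N$-Pareto optimal. In particular, for each $\varepsilon>0$ it is $\varepsilon$-Pareto optimal for all large $N$.*

Under (P1), parts (i) and (ii) require no regularity of policies, and one may take $L_\Pi=0$ there. The Lipschitz hypothesis in (iii) is [6, Assumption 3.6] for the single ensemble $\boldsymbol\pi^*$.

### 3.2 Sharpness

The next two results explain the two differences between Theorem 3.4 and the statement in [6]. Neither is used to prove Theorem 3.4.

**Theorem 3.5 (Optimality of the Rate).** *For every $\gamma\in(0,1)$ and $L_P>0$, there is a model with three states, one action and $W_N=W\equiv1$ that satisfies Assumptions 3.1 and 3.2, and in which*
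$$V_N-V\ge c\,\omega(1/\sqrt N)$$
*for some $c>0$ and all large $N$. In particular, $\sqrt N\,|V_N-V|\to\infty$ if $\gamma(1+L_P)\ge1$.*

This model has only one policy, and (C1) and (C2) coincide in it. It therefore meets every hypothesis of [6, Theorem 3.7], however the policy classes are read.

**Proposition 3.6 (Unmatched Policy Classes).** *Let Assumptions 2.1, 3.1 and 3.2 hold. Suppose that $\Pi_N=\Pi^N$ while every member of $\boldsymbol\Pi$ is $L_\Pi$-Lipschitz. Let $\overline V$ be the supremum of $J$ over all ensembles.*

*(i) If $V=\overline V$, all conclusions of Theorem 3.4 hold. Otherwise $V_N$ does not converge to $V$.*

*(ii) There is a model with Lipschitz $W$ in which $V<\overline V$ for every choice of $L_\Pi$.*

## 4 Proofs of Main Results

### 4.1 Proof of Theorem 3.4

Let $U_1,\dots,U_N$ be independent of each other and of $\xi$, with $U_i$ uniform on $\mathcal I_i$. For every bounded measurable $f$,
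$$\frac1N\sum_{i=1}^N\mathbb E f(U_i)=\int_{\mathcal I}f(\alpha)\,d\alpha.\tag{4.1}$$
The first lemma estimates the neighborhood measures of independent agents.

**Lemma 4.1.** *Let $(m^\beta)_{\beta\in\mathcal I}$ be a measurable family in $\mathcal P(\mathcal S)$. Suppose that $\xi,(U_1,y_1),\dots,(U_N,y_N)$ are independent, and that $y_j$ has law $m^{U_j}$ given $U_j$. Then $Z_i=\frac1N\sum_j\xi_{ij}\delta_{y_j}$ satisfies*
$$\frac1N\sum_{i=1}^N\mathbb E\Big\|Z_i-\int_{\mathcal I}W(U_i,\beta)m^\beta\,d\beta\Big\|_1\le\eta_N .$$

*Proof.* Under either (C1) or (C2), $Z_i$ is an average of $N$ independent vectors of Euclidean norm at most $1$. Hence $\mathbb E\|Z_i-\mathbb EZ_i\|_2^2\le1/N$, and Cauchy–Schwarz gives $\mathbb E\|Z_i-\mathbb EZ_i\|_1\le\sqrt{|\mathcal S|/N}$. For every $\alpha\in\mathcal I_i$,
$$\mathbb EZ_i=\sum_jW_N(\tfrac iN,\tfrac jN)\int_{\mathcal I_j}m^\beta\, d\beta=\int_{\mathcal I}W_N(\alpha,\beta)m^\beta\, d\beta .$$
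By (4.1), the remaining error is $\sum_{s}\int_{\mathcal I}|h_s(\alpha)|\,d\alpha$, where $h_s(\alpha)=\int_{\mathcal I}(W_N-W)(\alpha,\beta)\,m^\beta(s)\,d\beta$.

Writing $m^\beta(s)=\int_0^1\mathbf 1\{m^\beta(s)>u\}\,du$ shows that $|\int_Sh_s|\le\|W_N-W\|_\square$ for every measurable $S\subset\mathcal I$. Taking $S=\{h_s>0\}$ and its complement gives the standard bound $\int_{\mathcal I}|h_s|\le2\|W_N-W\|_\square$. Summing over $s$ completes the proof. $\square$

The second lemma compares the two objectives.

**Lemma 4.2.** *For any two ensembles $\boldsymbol\pi,\boldsymbol\sigma$, with $\kappa=\int_{\mathcal I}\|\sigma^\alpha-\pi^\alpha\|\,d\alpha$,*
$$\big|\mathbb E\,J_N(\sigma^{U_1},\dots,\sigma^{U_N})-J(\boldsymbol\pi)\big|\le(2M_r+L_r)\;\omega\Big(\eta_N+\frac{\lambda\kappa}{L_P}\Big).$$

*Proof.* **The coupling.** For $\rho\in\mathcal P(\mathcal S)$ and a policy $\pi$, let $(\rho\otimes\pi)(s,a)=\rho(s)\pi(a|s)$. The triangle inequality gives
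$$\|\rho\otimes\sigma-\rho'\otimes\pi\|_1\le\|\rho-\rho'\|_1+\|\sigma-\pi\|.\tag{4.2}$$
The maximal coupling of two laws on a finite set puts their pointwise minimum on the diagonal and couples the remainders independently. Its coordinates differ with probability equal to half the $\ell^1$ distance between the laws.

Draw $\xi$ and $U=(U_i)_i$. Construct $x_t^i=(s_t^i,a_t^i)$ and $\bar x_t^i=(\bar s_t^i,\bar a_t^i)$ with conditional laws
$$\begin{aligned}x_0^i&\sim\mu\otimes\sigma^{U_i},&\qquad x_{t+1}^i&\sim P(\cdot|s_t^i,\mu_t^{i,W_N},a_t^i)\otimes\sigma^{U_i},\\ \bar x_0^i&\sim\mu\otimes\pi^{U_i},&\qquad \bar x_{t+1}^i&\sim P(\cdot|\bar s_t^i,\mu_t^{U_i,W},\bar a_t^i)\otimes\pi^{U_i}.\end{aligned}$$
Here $\mu_t^{i,W_N}$ is as in (2.1), and $\mu_t^{\alpha,W}$ is the deterministic measure in (2.2) under $\boldsymbol\pi$. At each time, given $\xi$, $U$ and the past, the pairs $(x^i_t,\bar x^i_t)$ are drawn from the maximal couplings, independently over $i$.

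Given $U$, the process $(x^i)_i$ is the system (2.1) under the tuple $(\sigma^{U_i})_i$. The transition law of $\bar x^i$ involves only $U_i$ and $\bar x^i_t$. So, given $\xi$ and $U$, the processes $\bar x^i$ are independent, and $\bar x^i$ has the law of the GMFC agent with label $U_i$.

This has two consequences. Lemma 4.1 applies with $y_j=\bar s_t^j$ and $m^\beta=\mu_t^\beta$. Also, by (4.1),
$$J(\boldsymbol\pi)=\frac1N\sum_i\mathbb E\sum_{t\ge0}\gamma^t\,r(\bar s_t^i,\mu_t^{U_i,W},\bar a_t^i).$$

**The recursion.** Put
$$p_t=\frac1N\sum_i\mathbb P(x_t^i\ne\bar x_t^i),\qquad e_t=\frac1N\sum_i\mathbb E\big\|\mu_t^{i,W_N}-\mu_t^{U_i,W}\big\|_1 .$$
Since $0\le\xi_{ij}\le1$, replacing each $s_t^j$ by $\bar s_t^j$ moves $\mu_t^{i,W_N}$ by at most $\frac2N\#\{j:x_t^j\ne\bar x_t^j\}$. Lemma 4.1 therefore gives
$$e_t\le2p_t+\eta_N.\tag{4.3}$$
On the event $x_t^i=\bar x_t^i$, Assumption 3.1 and (4.2) bound the $\ell^1$ distance between the next two laws by $L_P\|\mu_t^{i,W_N}-\mu_t^{U_i,W}\|_1+\|\sigma^{U_i}-\pi^{U_i}\|$. At time $0$ only the second term is present. Averaging over $i$ with (4.1), we get
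$$2p_0\le\kappa,\qquad 2p_{t+1}\le2p_t+L_Pe_t+\kappa.\tag{4.4}$$
Let $z_t=2p_t+\eta_N+\kappa/L_P$. Then (4.3) and (4.4) give $z_{t+1}\le\lambda z_t$, and so
$$z_t\le\lambda^t\Big(\eta_N+\frac{\lambda\kappa}{L_P}\Big).\tag{4.5}$$

**The rewards.** At time $t$, the expected average rewards of the two systems differ by at most $2M_rp_t+L_re_t\le(M_r+L_r)z_t$. They also differ by at most $2M_r$. The difference is thus at most $(2M_r+L_r)\min\{1,z_t\}$. Multiply by $\gamma^t$, insert (4.5), and sum over $t$. $\square$

*Proof of Theorem 3.4.* Let $\boldsymbol\pi$ be $L_\Pi$-Lipschitz, and let $\boldsymbol\sigma$ be the step ensemble of $\Gamma^N(\boldsymbol\pi)$. Then $(\sigma^{U_i})_i=\Gamma^N(\boldsymbol\pi)$ and $\kappa\le L_\Pi/N$. Since $\omega$ is nondecreasing, Lemma 4.2 gives
$$|J_N(\Gamma^N(\boldsymbol\pi))-J(\boldsymbol\pi)|\le\varepsilon_N.\tag{4.6}$$

(i) Under (P2), take suprema over $\boldsymbol\pi\in\boldsymbol\Pi$ in (4.6).

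Under (P1), use Lemma 4.2 with $\boldsymbol\sigma=\boldsymbol\pi$. Every $\boldsymbol\pi\in\boldsymbol\Pi$ satisfies
$$J(\boldsymbol\pi)\le\mathbb E\,J_N(\pi^{U_1},\dots,\pi^{U_N})+\varepsilon_N\le V_N+\varepsilon_N .$$
Conversely, any tuple equals $(\pi^{U_i})_i$ for its own step ensemble $\boldsymbol\pi$, so its value is at most $J(\boldsymbol\pi)+\varepsilon_N\le V+\varepsilon_N$.

In both cases $|V_N-V|\le\varepsilon_N$. By dominated convergence, $\omega(x)\to0$ as $x\to0$. Hence $\varepsilon_N\to0$ by Assumption 2.1.

(ii) The first claim holds because $\omega(Kx)\le K\omega(x)$ for $K\ge1$. For $0<x<1$ and $T=\lceil\log(1/x)/\log\lambda\rceil$,
$$\omega(x)=x\sum_{t<T}(\gamma\lambda)^t+\frac{\gamma^T}{1-\gamma}.$$
Since $\lambda^T\asymp1/x$ and $\gamma^T\asymp x^\theta$, this gives (3.1).

(iii) By (4.6) and (i), $J_N(\Gamma^N(\boldsymbol\pi^*))\ge V-\varepsilon_N\ge V_N-2\varepsilon_N$. $\square$

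**Remark 4.3.** Random graphs need no separate treatment because Lemma 4.1 is applied to the copies, which are independent of $\xi$. If the graph is redrawn at each step, the same proof applies: draw all the matrices at the start, and use the one for time $t$ in (4.3).

### 4.2 Proof of Theorem 3.5

The proof in [6] sums fixed-time errors of order $1/\sqrt N$ without tracking how their constants depend on $t$. We build a model in which these constants grow like $\lambda^t$, the fastest growth that (4.5) allows.

**The model.** Write $L=L_P$. Take $\mathcal S=\{0,1,2\}$, $\mu=\frac12(\delta_0+\delta_2)$ and $r=\mathbf 1\{s=1\}$. State $1$ is absorbing. From state $0$ or $2$, an agent who sees the measure $\nu$ moves to state $1$ with probability
$$q(\nu)=\min\Big\{1,\ \frac L2\|\nu-\delta_0\|_1,\ \frac L2\|\nu-\mu\|_1\Big\},$$
and to state $0$ otherwise.

The function $q$ is $\frac L2$-Lipschitz, so Assumption 3.1 holds. Assumption 3.2 holds with $M_r=L_r=1$. Since $q(\mu)=q(\delta_0)=0$, all GMFC agents are in state $0$ from time $1$ on. Hence $V=0$.

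In the $N$-agent system, every agent sees the empirical measure $\nu_t$. The fraction $X_t=\nu_t(1)$ is nondecreasing, $X_0=0$, and $V_N=\sum_t\gamma^t\,\mathbb EX_t$. Given the past, $N(X_{t+1}-X_t)$ is binomial with parameters $N(1-X_t)$ and $q(\nu_t)$. So $X_{t+1}$ has conditional mean $X_t+(1-X_t)q(\nu_t)$ and conditional variance at most $1/N$.

Below, $N$ is large, and the positive constants $c_k,C_k$ depend only on $L$.

**The first step.** The variable $\sqrt N\|\nu_0-\mu\|_1$ has second moment $1$. By the central limit theorem it converges in law to $|G|$, with $G$ standard normal. Also $\|\nu_0-\delta_0\|_1\to1$ in probability, so $\sqrt N\,q(\nu_0)$ converges in law to $L|G|/2$. Using Fatou's lemma for the first inequality, we obtain
$$\mathbb EX_1\ge\frac{c_0}{\sqrt N},\qquad \mathbb EX_1^2\le\frac{L^2/4+1}N.\tag{4.7}$$

**Later steps.** For $t\ge1$, state $2$ is empty. Thus $\|\nu_t-\delta_0\|_1=2X_t$ and $\|\nu_t-\mu\|_1\ge1$. It follows that $q(\nu_t)\le LX_t$, with equality when $X_t\le b:=\min\{1/2,1/L\}$. Therefore
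$$\lambda X_t-\frac LbX_t^2\le\mathbb E[X_{t+1}\mid\nu_0,\dots,\nu_t]\le\lambda X_t.\tag{4.8}$$
For the lower bound, note that the conditional mean equals $\lambda X_t-LX_t^2$ when $X_t\le b$. When $X_t>b$, the left side is at most $X_t$.

The upper bound in (4.8) gives $\mathbb EX_{t+1}^2\le\lambda^2\,\mathbb EX_t^2+1/N$. With (4.7), this yields $\mathbb EX_t^2\le C_0\lambda^{2t}/N$. Insert this in the expectation of the lower bound, divide by $\lambda^{t+1}$, and sum over time. The result is
$$\lambda^{-t}\,\mathbb EX_t\ge\frac{c_1}{\sqrt N}-\frac{C_1\lambda^t}N\qquad(t\ge1).$$

Let $T\ge1$ be the last time with $\lambda^T\le c_1\sqrt N/(2C_1)$. For $1\le t\le T$ we get $\mathbb EX_t\ge c_1\lambda^t/(2\sqrt N)$. For $t>T$, monotonicity gives $\mathbb EX_t\ge\mathbb EX_T\ge c_1^2/(4C_1\lambda)$. Hence $\mathbb EX_t\ge c_2\min\{1,\lambda^t/\sqrt N\}$ for all $t\ge1$, and
$$V_N-V\ge c_2\,\gamma\,\omega(1/\sqrt N).$$
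The last assertion of the theorem follows from (3.1), because $\theta<1$ when $\gamma\lambda>1$. $\square$

### 4.3 Proof of Proposition 3.6

(i) Apply Theorem 3.4 under (P1) to the class of all ensembles. It gives $V_N\to\overline V$, so $V_N\to V$ forces $V=\overline V$. If $V=\overline V$, an optimizer in $\boldsymbol\Pi$ is also optimal among all ensembles, and the same application gives all three conclusions.

(ii) Take a single state $s$, $\mathcal A=\{0,1\}$, $W(\alpha,\beta)=\alpha\beta$ and $W_N(\frac iN,\frac jN)=ij/N^2$. Let
$$r(s,\nu,a)=a\big(\min\{\|\nu\|_1,1\}-\tfrac14\big).$$
Assumptions 2.1, 3.1 and 3.2 hold, and $\|\mu_t^{\alpha,W}\|_1=\alpha/2$. With $f(\alpha)=\pi^\alpha(1|s)$,
$$2(1-\gamma)J(\boldsymbol\pi)=\int_0^1(\alpha-\tfrac12)f(\alpha)\,d\alpha=\int_0^{1/2}u\,\big[f(\tfrac12+u)-f(\tfrac12-u)\big]\,du .$$
The bracket equals $1$ for $f=\mathbf 1_{(1/2,1]}$. For an $L_\Pi$-Lipschitz ensemble it is at most $\min\{1,L_\Pi u\}$. Hence
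$$2(1-\gamma)(\overline V-V)\ge\int_0^{1/2}u\,(1-L_\Pi u)^+\,du>0.\qquad\square$$

## 5 Conclusion

One coupling with random labels proves the approximate Pareto property, with explicit constants and for an arbitrary measurable graphon. Convergence of the values and near-optimality of the sampled policy hold for every discount factor. When the graphs converge at rate $\mathcal O(1/\sqrt N)$, the same rate is guaranteed for the values exactly when $\gamma(1+L_P)<1$. In the other cases, (3.1) gives the worst-case order.
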